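# Autoregression Depth and the Direction of Time

Claude

*Autonomous unpublished manuscript*

**Abstract:** A causal autoregression with median-zero innovations has a linear conditional median, hence a parameter value of autoregression depth 1/2. We determine when a noncausal autoregression can share these properties. We assume that the innovations have a density and a logarithmic moment, and that $\mathrm E\exp(|\varepsilon|^r)=\infty$ for every $r>1$. We prove that a linear conditional median, or maximal depth 1/2 at infinitely many orders, forces the noncausal factor of the autoregressive polynomial to be $1-az^s$ and the moment index $\alpha$ of the innovations to satisfy $|a|^\alpha=2$. Conversely, for every such polynomial we construct a symmetric innovation density for which both properties hold. In particular, there are non-Gaussian AR(1) processes, with any prescribed finite number of moments, whose conditional medians are linear in both directions of time. For conditional means, this is impossible as soon as the variance is finite. Outside the critical case, and for median-zero innovations as above, sample depth of any large enough order consistently identifies the direction of time. Lighter tails are not covered.

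AMS 2000 subject classifications: Primary 62M10; secondary 62E10, 60G10

Keywords and phrases: Conditional median, Noncausal autoregression, Statistical depth, Tail index, Time reversal

## 1. Introduction

Let $\{Z_t:t\in\mathbb Z\}$ be a stationary process with law $P$, and write $\mathcal Z_{t-1}=(Z_{t-1},\ldots,Z_{t-p})'$. Adapting the regression depth of [14], Paindaveine and Van Bever [11] defined the autoregression depth of $\theta\in\mathbb R^p$ as

$$ARD_p(\theta,P):=\inf_{u\in\mathcal S^{p-1}}P[(Z_t-\theta'\mathcal Z_{t-1})\,u'\mathcal Z_{t-1}\ge0].$$

They showed that the parameter of a causal autoregression with median-zero innovations has depth 1/2, the largest possible value. Their model also allows noncausal parameter values, but their Fisher-consistency theorem does not cover them. Since a causal autoregression read backwards is noncausal, it is natural to ask whether the maximal depth

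$$MD_p(P):=\sup_{\theta\in\mathbb R^p}ARD_p(\theta,P)$$

detects the direction of time. As we will see, this amounts to asking whether a noncausal autoregression can have a linear conditional median.

The analogous questions for full conditional laws and for conditional means are classical. Time reversibility and independence of the backward residuals are essentially Gaussian properties ([2], [17]), a fact used in [12] to orient time series. Rosenblatt [13] proved, under moment and cumulant conditions, that the best mean-square predictor of a non-Gaussian noncausal autoregression is nonlinear. In the AR(1) case, a linear backward regression leads to Gaussian or semistable laws [3], so that a finite variance forces normality. Conditional means of stable noncausal models are computed in [7] and [8].

Less is known about medians, although they need no moments and are therefore suited to the heavy-tailed series for which noncausal models are used. Quantile autoregression is used to detect noncausality in [9] and [10]. The closest characterization we know of is [1]: when a signal is observed in Gaussian noise, only a Gaussian prior yields a linear posterior median. There the noise law is given. Here it is unknown, and stationarity ties the prior to it.

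We answer the question for innovations whose tails are not lighter than exponential, in the wide sense of Assumption (T) below. The answer differs from that for means. Let $\alpha$ be the supremum of the orders of the finite moments of the innovations. A noncausal AR(1) process with coefficient $a$ can have a linear conditional median only if

$$|a|^\alpha=2,$$

and for every $|a|>1$ some innovation density achieves this. For $\alpha<2$, stable laws are easy examples. For $\alpha\geq2$, the examples are new and can be taken arbitrarily close to Gaussian. At higher orders, no further exceptions arise beyond seasonal versions of this case and their causal filterings.

The paper is organized as follows. Section 2 states the classification and proves its necessity part. Section 3 gives the consequences for sample depth. Section 4 constructs the critical processes, and Section 5 lists what remains open.

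## 2. Maximal depth of noncausal autoregressions

Let $\Phi(z)=1-\phi_1z-\cdots-\phi_qz^q$ have degree $q$, let $B$ be the backshift operator, and consider the equation $\Phi(B)Z_t=\varepsilon_t$. We use two assumptions.

**(A)** The $\varepsilon_t$ are i.i.d., have a density, and satisfy $\mathrm E\log^+|\varepsilon_0|<\infty$. The polynomial $\Phi$ has no zero on the unit circle.

**(T)** $\mathrm E\exp(|\varepsilon_0|^r)=\infty$ for every $r>1$.

Assumption (T) holds whenever some exponential moment is infinite. It also holds for every non-Gaussian infinitely divisible law ([16], Theorem 26.1). No regular variation is assumed. The *moment index* is

$$\alpha:=\sup\{r\ge0:\mathrm E|\varepsilon_0|^r<\infty\}\in[0,\infty].$$

Under (A), the stationary solution is a two-sided moving average with geometrically decaying coefficients. Write $\Phi=\Phi_+\Phi_-$, where $\Phi_\pm(0)=1$, the zeros of $\Phi_+$ lie outside the unit disc, and those of $\Phi_-$ lie inside it. The process is *noncausal* if $s:=\deg\Phi_-\geq1$.

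The coordinates of $(Z_t,\ldots,Z_{t-p})$ are linearly independent linear forms in the innovations, so this vector has a density. Hence $MD_p(P)\le1/2$. The supremum defining $MD_p(P)$ is attained, because the depth is an infimum of continuous functions of $\theta$ and is at most $P[|\theta'\mathcal Z_{t-1}|\le|Z_t|]$, which vanishes as $\|\theta\|\to\infty$.

**Theorem 2.1.** *Let (A) and (T) hold, with $s\ge1$. Assume that either*

*(i) $MD_p(P)=1/2$ for infinitely many $p$, or*

*(ii) some affine function of finitely many lags is a conditional median of $Z_t$ given its whole past.*

*Then $0<\alpha<\infty$ and $\Phi_-(z)=1-az^s$, where $|a|^\alpha=2$.*

**Theorem 2.2.** *Let $\Phi(z)=\Phi_+(z)(1-az^s)$, with $s\geq1$ and $|a|>1$, and let $\alpha=\log2/\log|a|$. There is a continuous even innovation density $g(x)\asymp(1+|x|)^{-1-\alpha}$ for which the conditional median of $Z_t$ given its past is linear in $Z_{t-1},\ldots,Z_{t-q}$, and $MD_p(P)=1/2$ for all $p\ge q$.*

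Theorem 2.2 is proved in Section 4. For Theorem 2.1, put $W_t=\Phi_+(B)Z_t$ and $Y_t=(W_{t-1},\ldots,W_{t-s})'$. Solving $\Phi_-(B)W_t=\varepsilon_t$ for $W_{t-s}$ gives

$$Y_t=AY_{t+1}+b\varepsilon_t.$$

Here $A$ is an invertible companion matrix whose characteristic polynomial is proportional to $\Phi_-$, and $b,Ab,\ldots,A^{s-1}b$ form a basis of $\mathbb R^s$. With $y_j:=A^jb$, we obtain

$$Y:=Y_0=\sum_{j\ge0}y_j\varepsilon_j ,$$

and $(\varepsilon_0,Y)$ has a density.

The past $(Z_t)_{t<0}$ generates the same sigma-field as $Y$ and $(\varepsilon_t)_{t<0}$. Every linear function of $\mathcal Z_{-1}$ can be written $w'Y+\xi$, where $\xi$ is linear in $(\varepsilon_t)_{t<0}$ and hence independent of $(\varepsilon_0,Y)$.

The proof rests on four lemmas.

**Lemma 2.1.** *Under (A), each of (i) and (ii) implies that, for some $w\in\mathbb R^s$ and $x\in\mathbb R$,*

$$\mathrm E[S\,|\,Y]=0,\qquad\text{where } S:=\mathrm{Sign}(L),\quad L:=\varepsilon_0-w'Y-x. \tag{2.1}$$

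*Proof.* Under (ii), the residual is $\varepsilon_0-w'Y-\xi$ up to a constant, and its sign has mean zero given $(Y,\xi)$. It suffices to fix a typical value of $\xi$.

Assume (i). Let $p>q$ satisfy $MD_p(P)=1/2$, and write the residual at a deepest parameter as $\varepsilon_0-V_p$, with $V_p=w_p'Y+\xi_p$. Let $S_p$ be its sign. The origin has halfspace depth 1/2 with respect to $S_p\mathcal Z_{-1}$ and is not an atom. By [15], this implies that $S_p\mathcal Z_{-1}/\|\mathcal Z_{-1}\|$ has a symmetric law. Thus

$$\mathrm E[S_p\,\omega(\mathcal Z_{-1})]=0 \tag{2.2}$$

for every bounded odd function $\omega$ that is invariant under positive scalings.

Taking $\omega=\mathrm{Sign}(V_p)$ shows that $P[|V_p|\le|\varepsilon_0|]\ge1/2$. Since $Y$ has a density and is independent of $\xi_p$, the $w_p$ are bounded, and $P[|\xi_p|\le C]\ge1/8$ for some fixed $C$. Along a subsequence, $w_p\to w$ and the law of $\xi_p$ converges vaguely to a nonzero measure $\varpi$.

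We claim that $\mathrm E[S_pF(Y,\xi_p)]\to0$ for every continuous, compactly supported $F$. Note that $Y$, $\xi_p$ and $\varepsilon_{-1},\ldots,\varepsilon_{-(p-q)}$ are linear in $\mathcal Z_{-1}$.

If the innovation law is not symmetric, a suitable multiple $\sigma_p$ of the sum of two symmetrically placed order statistics of these innovations tends to one in probability. It is multiplied by $\lambda$ when $\mathcal Z_{-1}$ is, for every real $\lambda$. The claim follows from (2.2) with $\omega=\mathrm{Sign}(\sigma_p)F(Y/\sigma_p,\xi_p/\sigma_p)$.

If the law is symmetric, the claim holds for even $F$ by symmetry. For odd $F$, form $\sigma_p$ from the difference of the two order statistics and take $\omega=F(Y/\sigma_p,\xi_p/\sigma_p)$.

In the limit, $\int\mathrm E[\mathrm{Sign}(\varepsilon_0-w'Y-x)F(Y,x)]\,\varpi(dx)=0$ for all such $F$. By continuity, (2.1) holds at every $x$ in the support of $\varpi$. □

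From now on, write $L=\sum_{j\ge0}l_j\varepsilon_j-x$, where $l_0=1-w'b$ and $l_j=-w'y_j$ for $j\ge1$.

**Lemma 2.2.** *Under (A) and (2.1), we have $w\ne0$, $l_0\ne0$ and $\alpha>0$.*

*Proof.* If $w=0$ or $l_0=0$, some linear function of $Y$ equals $L+\tilde L$, with $\tilde L$ independent of $L$. Indeed, take $u'Y$ with $u'b=1$ in the first case, and $-w'Y$ in the second. Then (2.1) gives $\mathrm E[Se^{i\tau L}]\,\mathrm E[e^{i\tau\tilde L}]=0$, so that $\mathrm E\sin(\tau|L|)=0$ for small $\tau$. Integrating in $\tau$ yields $\mathrm E[(1-\cos\tau L)/|L|]=0$, which is impossible since $L$ has a density.

Let $V=w'Y+x$. Given $Y$, the event $S=\mathrm{Sign}(V)$ has probability 1/2, and it implies $|\varepsilon_0|>|V|$. Hence $P[|V|>z]\le2P[|\varepsilon_0|>z]$.

Since $w\ne0$, infinitely many $w'y_j$ are nonzero. Select five of them. For a large constant $C$, each of the five events
$$\{|\varepsilon_j|>Cz,\ |V-w'y_j\varepsilon_j|\le z\}$$
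implies $|V|>z$, and Bonferroni's inequality gives $P[|V|>z]\ge(5-o(1))P[|\varepsilon_0|>Cz]$. Therefore $P[|\varepsilon_0|>Cz]\le P[|\varepsilon_0|>z]/2$ for large $z$, and $\alpha>0$. □

The next proof selects a good scale in the manner of Pólya peaks [5].

**Lemma 2.3.** *Under (A), (T) and (2.1), we have $\alpha<\infty$.*

*Proof.* Assume that $\alpha=\infty$. The vector $b$ is not in the closed convex hull $\mathcal C$ of $\{\pm y_j:j\ge1\}$. Otherwise $\mathcal C=A\mathcal C$, which is impossible since $A^n\to0$. Hence there is $u$ such that $u'b=1$ and $c_j:=u'y_j$ satisfies $|c_j|\le r<1$ for all $j\geq1$.

Let $X=u'Y$, $d_j=|l_j/l_0-c_j|$ and $\Lambda(z)=-\log P[|\varepsilon_0|>z]$. Given $X$, the event $S=-\mathrm{Sign}(l_0X)$ has probability 1/2, and it implies $\sum_{j\ge1}d_j|\varepsilon_j|\ge|X|-|x/l_0|$. For a large enough constant $C_0$, we also have $P[|X|>z-C_0]\ge e^{-\Lambda(z)}/2$. Consequently, for some constant $C_1$ and all $z$,

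$$P[\Omega_z]\ge\tfrac14e^{-\Lambda(z)},\qquad \Omega_z:=\Big\{|X|>z-C_1,\ \sum_{j\ge1}d_j|\varepsilon_j|>z-C_1\Big\}. \tag{2.3}$$

Put $d=1+\max_jd_j$ and choose, in this order:

- $\kappa>0$ with $(1-2\kappa)(1+(1-r)/d)\ge1+2\kappa$;
- $\sigma>1$ and $J$ with $\sum_{j>J}(|c_j|+d_j)\sigma^j\le\kappa$;
- $\eta$, the reciprocal of an integer, with $2\eta(J+1)\le\kappa$;
- $N$ with $(J+1)(1+\eta)^{-N}+\sum_{j>J}\sigma^{-jN}\le1/8$.

There are arbitrarily large $z$ such that

$$\begin{aligned}\Lambda(tz)&\ge\Lambda(z)+N\log t&&(t\ge1),\\ \Lambda(tz)&\ge t^{1+\eta}\Lambda(z)-N\log(1/\eta)&&(\eta\le t\le1).\end{aligned}\tag{2.4}$$

To see this, fix $z_0$ with $\Lambda(z_0)>0$. By (T), $\liminf_{v\to\infty}\Lambda(v)/v^{1+\eta}=0$, so there are arbitrarily large $z_1\geq z_0/\eta$ that minimize this ratio over $[z_0,z_1]$. Since $\alpha=\infty$, the function $\Lambda(v)-N\log v$ attains its minimum over $[z_1,\infty)$ at some $z$. This gives both inequalities when $tz\ge z_1$. When $\eta z\le tz<z_1$, use $\Lambda(tz)\ge t^{1+\eta}\Lambda(z_1)$ and $\Lambda(z_1)\ge\Lambda(z)-N\log(1/\eta)$.

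Let $t_j=|\varepsilon_j|/z$. By (2.4), outside an event of probability at most $e^{-\Lambda(z)}/8$, we have $t_j\le1+\eta$ for $j\le J$ and $t_j\le\sigma^j$ for $j>J$. On the remaining part of $\Omega_z$, for large $z$,

$$t_0+r\sum_{j=1}^Jt_j\ge1-2\kappa,\qquad d\sum_{j=1}^Jt_j\ge1-2\kappa,$$

so that $\sum_{j=0}^Jt_j\ge1+2\kappa$.

Round $\min(t_j,1)$ down to a multiple $\tau_j$ of $\eta$. Since $\tau_j^{1+\eta}\ge\tau_j-\eta\ge t_j-2\eta$, we get $\sum_{j\le J}\tau_j^{1+\eta}\ge1+\kappa$. By independence and (2.4), each of the finitely many such patterns $(\tau_j)$ has probability $O(e^{-(1+\kappa)\Lambda(z)})$. Thus $P[\Omega_z]\le(1/8+o(1))e^{-\Lambda(z)}$, which contradicts (2.3). □

The last lemma is a form of the single-large-jump principle (see [4]). Regular variation is replaced by a tilting argument in the spirit of [6].

**Lemma 2.4.** *Let (A) and (2.1) hold, with $0<\alpha<\infty$. For every bounded odd Borel function $\omega$ on the unit sphere,*

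$$\sum_{j\ge0}\|y_j\|^\alpha\,\omega(y_j/\|y_j\|)\,\mathrm{Sign}(l_j)=0. \tag{2.5}$$

*Proof.* The left-hand side is the integral of $\omega$ against a finite signed measure, so we may assume that $\omega$ is continuous. Take $\eta_n\downarrow0$ with $\eta_n\leq\alpha/2$, and put

$$h_n(v)=\min(v^{\alpha+\eta_n},N_nv^{\alpha-\eta_n}),$$

where $N_n\geq1$ is so large that $M_n:=\mathrm Eh_n(|\varepsilon_0|)\ge n$. Each $M_n$ is finite, the $h_n$ are uniformly bounded on compact sets, and

$$\lambda^{\alpha-\eta_n}\le h_n(\lambda v)/h_n(v)\le\lambda^{\alpha+\eta_n}\qquad(\lambda\ge1).$$

Let $H_n(y)=\omega(y/\|y\|)h_n(\|y\|)$, and abbreviate $h_n(\|y\|)$ to $h_n(y)$. For each $\kappa>0$ there is $C_\kappa$, independent of $n$, such that

$$|H_n(u+v)-H_n(u)-H_n(v)|\le\kappa\{h_n(u)+h_n(v)\}+C_\kappa\min\{h_n(u),h_n(v)\}.$$

Indeed, the first term covers the case where one vector is much shorter than the other, and the second covers comparable lengths.

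If $u$ and $v$ are independent, the expected minimum is at most $h_n(z)+P[\|v\|>z]\,\mathrm Eh_n(u)$ for every $z$. So if $\mathrm Eh_n(u)$ and $\mathrm Eh_n(v)$ are $O(M_n)$, the left-hand side has expectation $o(M_n)$.

Let $R_J=\sum_{j>J}y_j\varepsilon_j$, and let $\sigma<1$ exceed the spectral radius of $A$. From $\|R_J\|\le(1-\sigma)^{-1}\sup_{j>J}\sigma^{-j}\|y_j\varepsilon_j\|$, we obtain

$$\mathrm Eh_n(R_J)\le CM_n\sum_{j>J}(\sigma^{-j}\|y_j\|)^{\alpha/2}. \tag{2.6}$$

Splitting off one innovation at a time, and using (2.1), now gives

$$0=\mathrm E[SH_n(Y)]=\sum_{j\le J}\mathrm E[SH_n(y_j\varepsilon_j)]+\mathrm E[SH_n(R_J)]+o(M_n).$$

If $l_j=0$, the $j$th term vanishes, since $S$ is centered and independent of $\varepsilon_j$. Otherwise, $\mathrm E[S\,\mathrm{Sign}(\varepsilon_j)\,|\,\varepsilon_j]\to\mathrm{Sign}(l_j)$ as $|\varepsilon_j|\to\infty$. In both cases, the $j$th term divided by $M_n$ converges to the $j$th term of (2.5). Let $n\to\infty$, then $J\to\infty$, and use (2.6). □

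*Proof of Theorem 2.1.* Lemmas 2.1–2.3 show that Lemma 2.4 applies. First take $\omega(y)=\mathrm{Sign}(w'y)$ when $y$ is not parallel to $b$, and $\omega(y)=0$ otherwise. All terms in (2.5) are then nonpositive. Hence $w'y_j=0$ whenever $y_j$ is not parallel to $b$.

Since $y_1,\ldots,y_s$ form a basis and $w\ne0$, one of these vectors is parallel to $b$. It must be $y_s$, because $y_0,\ldots,y_{s-1}$ are linearly independent. Thus $A^sb=\lambda b$ for some $\lambda\neq0$, so that $A$ has characteristic polynomial $z^s-\lambda$. This means that $\Phi_-(z)=1-z^s/\lambda$. Moreover, $y_j$ is parallel to $b$ exactly when $s$ divides $j$.

Now take $\omega=\pm1$ at $\pm b/\|b\|$, and $\omega=0$ elsewhere. As $l_{ms}=-\lambda^mw'b$ for $m\geq1$, (2.5) becomes

$$\mathrm{Sign}(l_0)=\mathrm{Sign}(w'b)\sum_{m\ge1}|\lambda|^{m\alpha}.$$

Since $l_0\ne0$, the series equals one. Therefore $|\lambda|^\alpha=1/2$, which is the result with $a=1/\lambda$. □

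## 3. Sample maximal depth

Let $MD_p(P_n)$ be the maximal depth computed from $Z_1,\ldots,Z_n$, with probabilities replaced by empirical frequencies. Let $MD_p(P_n^{\leftarrow})$ be the same statistic for the reversed series.

**Theorem 3.1.** *Let (A) and (T) hold, and assume that $P[\varepsilon_0>0]=1/2$.*

*(i) Exclude the case where $\Phi_-(z)=1-az^s$ with $s\ge1$ and $|a|^\alpha=2$. Then, for every large enough $p$, $MD_p(P_n)$ converges almost surely, and its limit is 1/2 if and only if the process is causal.*

*(ii) Let the process be causal, with $q\ge1$, and exclude the case where $\Phi(z)=1-\phi_qz^q$ with $|\phi_q|^\alpha=1/2$. Then, for every large enough $p$, almost surely $MD_p(P_n)>MD_p(P_n^{\leftarrow})$ for all large $n$.*

*Proof.* By Theorem 3.1 of [11], the sample depth of a stationary ergodic process converges almost surely to its population version, uniformly in $\theta$. Its proof is a Glivenko–Cantelli argument for windows of length $p+1$, so it also applies to the reversed windows.

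In the causal case, $\mathrm{Sign}(\varepsilon_t)$ is centered and independent of the past, so $MD_p(P)=1/2$ for $p\ge q$. Theorem 2.1 then gives (i).

For (ii), the reversed process is autoregressive with polynomial $-z^q\Phi(1/z)/\phi_q$ and rescaled innovations. All zeros of this polynomial lie inside the unit disc, and it equals $1-az^q$ only if $\Phi(z)=1-z^q/a$. Apply Theorem 2.1 again. □

## 4. The AR(1) critical case

Write $\langle x\rangle=1+|x|$.

**Theorem 4.1.** *Let $\rho\in(0,1)$, and define $\alpha$ by $\rho^\alpha=1/2$. There exist $\delta\in(0,1)$ and a continuous even density $g\asymp\langle x\rangle^{-1-\alpha}$ such that, for i.i.d. $\varepsilon_j$ with density $g$ and $Y=\sum_{j\ge0}\rho^j\varepsilon_j$,*

$$\mathrm E[\mathrm{Sign}(\varepsilon_0-\delta Y)\,|\,Y]=0.$$

*If $\rho^2\ge1/2$, then $g$ can be taken arbitrarily close in $L^1$ to the $\mathcal N(0,1-\rho^2)$ density.*

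If $\rho^2<1/2$, then $\alpha<2$, and we may take $g$ symmetric $\alpha$-stable. In that case $\varepsilon_0$ and $Y-\varepsilon_0$ are i.i.d., so $\delta=1/2$ works by exchangeability.

We therefore assume that $\rho^2\ge1/2$, that is, $\alpha\ge2$. If $f$ denotes the density of $Y-\varepsilon_0$, the equation to be solved is

$$D(f,g)(y):=\int\mathrm{Sign}(e-\delta y)f(y-e)g(e)\,de=0. \tag{4.1}$$

We will perturb the Gaussian solution by rare large jumps. This solves (4.1) at low frequencies. We will also make the characteristic function of $g$ vanish on a band $T\le|t|\le T/\rho$. The frequencies of $g$ above this band then have no effect on $f$, and can be used to solve the rest of the equation.

Fix an integer $K>\alpha+1$. For a small parameter $\mu>0$, put

$$T=\mu^{-1/(8K+24)},\qquad\delta=(1-\rho^2)(1-\mu),\qquad c=1-\delta .$$

Note that $\delta\le1/2\le c$. Constants below do not depend on $\mu$, and $O(T^{-\infty})$ means $O(T^{-N})$ for every $N$.

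Let $n_v$ be the $\mathcal N(0,v)$ density, and let $G=\mathrm{Sign}*n_{c\delta}$. For finite measures $m_1,m_2$, let $\mathcal D(m_1,m_2)$ be the image of $G(ce-\delta u)\,m_1(du)\,m_2(de)$ under $(u,e)\mapsto u+e$. If $U\sim\mathcal N(0,c)$ and $V\sim\mathcal N(0,\delta)$ are independent, then $cV-\delta U$ has variance $c\delta$ and is independent of $U+V$. Hence

$$D(n_c*m_1,n_\delta*m_2)=n_1*\mathcal D(m_1,m_2). \tag{4.2}$$

Put
$$H(x)=G(cx)+G(\delta x),\qquad \pi(x)=G(cx)/H(x),\qquad \mathcal B=\mathcal D/H.$$
The function $\pi$ is smooth and even, with $1/2\le\pi\le c=\pi(0)$. The difference $\pi-1/2$ and all its derivatives decrease rapidly.

Let $\mathcal S$ be the Banach space of even, complex $C^K$ functions with norm

$$\|h\|=\sup\langle x\rangle^{1+\alpha}|h|+\sum_{k=1}^{K-1}\sup\langle x\rangle^{3/2+\alpha}|h^{(k)}|+\sup\langle x\rangle^{2+2\alpha}|h^{(K)}|.$$

Define $\mathcal S_0$ in the same way, with the first exponent raised to $3/2+\alpha$. Let $\mathbf 1$ be the Dirac mass at zero, and let $\mathcal A=\mathbb C\mathbf 1\oplus\mathcal S$.

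**Lemma 4.1.** *Convolution $\mathcal A\times\mathcal A\to\mathcal A$ and the map $\mathcal B:\mathcal A\times\mathcal A\to\mathcal S$ are bounded. If $z_1,z_2\in\mathcal A$ have total mass zero, then $\mathcal B(z_1,z_2)$ and the function part of $z_1*z_2$ have $\mathcal S_0$-norm at most $C\|z_1\|\|z_2\|$.*

*Proof.* We have

$$\mathcal B(\mathbf 1,h)=\pi h,\qquad\mathcal B(h,\mathbf 1)=-(1-\pi)h,\qquad\mathcal B(\mathbf 1,\mathbf 1)=0. \tag{4.3}$$

It is therefore enough to show that, for $h_1,h_2\in\mathcal S$ of norm one and with integrals $I_1,I_2$, the functions
$$h_1*h_2-I_1h_2-I_2h_1\qquad\text{and}\qquad\mathcal B(h_1,h_2)-\tfrac12(I_1h_2-I_2h_1)$$
are bounded in $\mathcal S_0$. We treat the second. The first is obtained by replacing $G$ with 1.

On $[-1,1]$, the odd function $\mathcal D(h_1,h_2)$ has $K+1$ bounded continuous derivatives, since these can be shared between $h_1$ and $h_2$. Its quotient by $H$ is thus bounded in $C^K$.

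For $y\ge1$, let $\zeta$ be a smooth cutoff that equals one on $[-\delta/8,\delta/8]$ and is supported in $[-\delta/4,\delta/4]$. Split the integral over $u+e=y$ by means of $\zeta(u/y)$, $\zeta(e/y)$ and $1-\zeta(u/y)-\zeta(e/y)$.

In the first piece, $G$ may be replaced by 1, at the cost of an error that decreases rapidly with its derivatives. What remains is
$$\int\zeta(u/y)h_1(u)h_2(y-u)\,du=I_1h_2(y)+O(y^{-3/2-\alpha}).$$
If all derivatives in $y$ fall on $h_2$, they inherit the bounds of $h_2$. If one falls on $\zeta$, then $|u|\asymp y$ and the term is $O(y^{-2-2\alpha})$. The second piece is similar and contributes $-I_2h_1$.

In the third piece, write $u=cy-v$ and $e=\delta y+v$, so that the argument of $G$ does not depend on $y$. Both $|u|$ and $|e|$ exceed $\delta y/8$, so this piece and its derivatives are $O(y^{-1-2\alpha})$. In the $K$th derivative, either the cutoff is differentiated, or both $h_i$ are, or one $h_i$ is differentiated $K$ times. Each case gains a further factor $y^{-1}$.

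Finally, $H-2$ and its derivatives decrease rapidly as $y\to+\infty$. □

Write $h^\rho(x)=h(x/\rho)/\rho$ and $\mathbf 1^\rho=\mathbf 1$. Fix an even, smooth, compactly supported function $\chi_0$ that equals one on $[-2,2]$. Define Schwartz functions by their Fourier transforms:

$$\hat\beta_0(t)=\tfrac12t^2\chi_0(t),\qquad\hat\beta(t)=\tfrac12t^2\int_0^1\chi_0(\rho^ut)\,du.$$

Put $\beta_T(x)=T^3\beta(Tx)$. Then $\hat\beta_T(t)=t^2/2$ for $|t|\le2T$, and $\mu\|\beta_T\|_{\mathcal S_0}\le C\mu T^{K+3}=C\mu^{7/8}$.

**Lemma 4.2.** *The map $\nu\mapsto\pi\nu-\nu^\rho$ has a bounded right inverse $\mathcal J:\mathcal S_0\to\mathcal S$. Let $\nu_0:=\mu\mathcal J((1-\pi)\beta_T)$. Then $\|\nu_0\|\le C\mu^{7/8}$ and, for small $\mu$ and $|x|\ge1$,*

$$\nu_0^\rho(x)+\mu\beta_T(x)\asymp\mu|x|^{-1-\alpha},\qquad\nu_0(x)-\nu_0^\rho(x)\asymp\mu|x|^{-1-\alpha}.$$

*Proof.* The equation $\pi\nu-\nu^\rho=r$ reads $\nu(x)=\rho\pi(\rho x)\nu(\rho x)-\rho r(\rho x)$. It is solved by

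$$\mathcal Jr(x)=-\sum_{j\ge1}\rho^j\pi(\rho x)\cdots\pi(\rho^{j-1}x)\,r(\rho^jx),$$

and this series converges uniformly with its first $K$ derivatives. Since $\rho^\alpha=1/2$, differentiating the equation gives

$$\nu^{(k)}(x)=\rho^{1+\alpha+k}\nu^{(k)}(\rho x)-\rho^{1+k}r^{(k)}(\rho x)+O(\langle x\rangle^{-N}\|r\|_{\mathcal S_0})$$

for every $N$. Multiply by the weight attached to the $k$th derivative in $\mathcal S$. For $k\ge1$, the exponent of this weight is less than $1+\alpha+k$, so the recursion contracts. For $k=0$ it is neutral, and the source is $O(|x|^{-1/2})$, which is summable along geometric sequences. Hence $\mathcal J$ is bounded.

Write $c=\rho^\gamma$, so that $\gamma=2+O(\mu)$. Let $\Pi(x)=\prod_{i\ge1}\{\pi(\rho^ix)/c\}$. Counting the factors with $\rho^ix\ge1$ shows that $\Pi(x)\asymp x^{\gamma-\alpha}$ for $x\ge1$. Put $v_j=T\rho^jx$ and $\Theta(x)=(1-\pi(x))/(c\,\Pi(x/\rho))$. The series for $\nu_0$ becomes

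$$\nu_0(x)=-\mu T^{2-\gamma}\,\Pi(x)\,x^{-1-\gamma}\sum_{j\ge1}v_j^{1+\gamma}\beta(v_j)\,\Theta(v_j/T).$$

The function $\Theta$ is smooth and grows polynomially, with $\Theta(0)=\delta/c$. Uniformly in $x\ge1$, the sum is therefore $(\delta/c)\sum_{j\in\mathbb Z}v_j^3\beta(v_j)+o(1)$. By the definition of $\beta$,

$$\sum_{j\in\mathbb Z}v_j^3\beta(v_j)=\frac1{\log(1/\rho)}\int_0^\infty v^2\beta_0(v)\,dv=-\frac1{2\log(1/\rho)}.$$

As $T^{2-\gamma}\to1$, this proves that $\nu_0(x)\asymp\mu x^{-1-\alpha}$ for $x\ge1$. The two estimates follow, since $\beta_T$ is negligible on this range and $\nu_0-\nu_0^\rho=(1-\pi)(\nu_0+\mu\beta_T)$. □

Let $\nu$ range over the complex ball $\mathcal U=\{\nu\in\mathcal S:\|\nu-\nu_0\|<\mu^{3/2}\}$. Put $z=\nu-(\int\nu)\mathbf 1$, and define the convolution exponentials

$$m_1=\exp(z^\rho+\mu\beta_T),\qquad m_2=\exp(z-z^\rho).$$

Both exponents have mass zero and norm $O(\mu^{7/8})$. By Lemma 4.1 and (4.3),

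$$\mathcal B(m_1,m_2)=\pi\nu-\nu^\rho-\mu(1-\pi)\beta_T+\mathcal N(\nu),\qquad\|\mathcal N(\nu)\|_{\mathcal S_0}\le C\mu^{7/4}. \tag{4.4}$$

For $0<a<b$, let $\chi_{a,b}$ be a fixed even smooth cutoff that equals one on $[-a,a]$ and vanishes outside $(-b,b)$. Let $P_{a,b}$ be the Fourier multiplier with symbol $\chi_{a,b}(t/T)$. Define

$$\tilde m_2=P_{0.98,1}m_2,\qquad\widehat{\tilde m}_1(t)=\hat m_1(t)\prod_{j\ge1}\chi_{0.98,1}(\rho^jt/T),$$

and put $f=n_c*\tilde m_1$ and $g_0=n_\delta*\tilde m_2$. The identity $c-\mu=\rho^2\delta/(1-\rho^2)$ and a telescoping sum give

$$\hat f(t)=\prod_{j\ge1}\hat g_0(\rho^jt). \tag{4.5}$$

The spectra of $g_0$ and $f$ lie in $[-T,T]$ and $[-T/\rho,T/\rho]$, respectively. Finally, let $F_v(y)=n_v(y)+\mu\langle y\rangle^{-1-\alpha}$.

**Lemma 4.3.** *For small $\mu$, uniformly on $\mathcal U$,*

$$\mathrm{Re}\,g_0\asymp|g_0|\asymp F_\delta,\qquad\mathrm{Re}\,f\asymp|f|\asymp F_c,\qquad|f'|+|f''|\le CF_c\log T.$$

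*Proof.* The cutoffs change $f$, $g_0$ and their first two derivatives by $O(T^{-\infty})\langle y\rangle^{-1-\alpha}$. With $h=\nu_0^\rho+\mu\beta_T$, we have $m_1=\mathbf 1+h-(\int h)\mathbf 1+O(\mu^{3/2})$ in $\mathcal A$.

By Lemma 4.2, the part of $h$ on $|x|\ge1$ contributes to $f$ a positive term of exact order $\mu\langle y\rangle^{-1-\alpha}$, whose derivatives are at most of this order. The rest of $h$ and the term $(\int h)\mathbf 1$ contribute $O(\mu^{7/8})e^{C|y|}n_c(y)$, and so do their derivatives. This is $o(F_c)$, as one sees by comparing $e^{C|y|}$ with $\mu^{-1/2}$.

Finally, $\langle y\rangle^2n_c(y)\le CF_c(y)\log T$. The argument for $g_0$ is the same. □

The next lemma removes the high-frequency part of any error without changing $f$.

**Lemma 4.4.** *Let $\mu$ be small, and let $Q$ be odd and $C^1$, with $|Q|+|Q'|\le\langle y\rangle^{-2-2\alpha}$. Then*
$$Q=D(f,w)+Q_0,$$
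*where*

- *$w$ is continuous and even, $|w|\le T^C\langle y\rangle^{-1-\alpha}$, and $\hat w=0$ on $[-1.44T,1.44T]$;*
- *$Q_0$ is odd, $|Q_0|\le T^C\langle y\rangle^{-2-2\alpha}$, and $\hat Q_0=0$ outside $[-0.8T,0.8T]$.*

*Both functions are linear in $Q$, holomorphic in $\nu$, and real when $Q$ and $\nu$ are real.*

*Proof.* Put $f_c(y)=f(cy)$ and $\Omega(y)=F_c(cy)\langle y\rangle^{-1-\alpha}$. Let $\mathcal Y$ be the space of odd $C^1$ functions with norm $\|R\|_{\mathcal Y}=\sup(|R|+|R'|/T)/\Omega$.

The ratio $F_c(y+v)/F_c(y)$ is bounded for $|v|\le T^{-1/2}$, and is always at most $C\mu^{-1}\langle v\rangle^{1+\alpha}$. Hence

$$F_c(y+v)\le C\langle Tv\rangle^CF_c(y). \tag{4.6}$$

The same bound holds for $\Omega$, so each $P_{a,b}$ is bounded on $\mathcal Y$, uniformly in $\mu$.

For $R\in\mathcal Y$, define

$$R_1=(I-P_{0.75,0.8})R,\qquad V=-\tfrac12(I-P_{0.72,0.75})(R_1/f_c),\qquad w_R(e)=\frac d{de}V(e/\delta).$$

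Then $|V|+|V'|/T\le C\|R\|_{\mathcal Y}\langle y\rangle^{-1-\alpha}$. Since $\delta\le1/2$, the Fourier transform of $V(\cdot/\delta)$ vanishes on $[-1.44T,1.44T]$. Integration by parts gives

$$D(f,w_R)(y)=-2V(y)f_c(y)+\int\mathrm{Sign}(v)\,V(y+v/\delta)f'(cy-v)\,dv.$$

Because $1/\rho\le\sqrt2<1.42$, the Fourier transform of $v\mapsto V(y+v/\delta)f'(cy-v)$ vanishes on $[-0.02T,0.02T]$. We may thus replace $\mathrm{Sign}$ by $(I-P_{0.01,0.02})\mathrm{Sign}$, which is a fixed rapidly decreasing function of $Tv$. By Lemma 4.3 and (4.6), the integral has $\mathcal Y$-norm $O(T^{-1}\log T)\|R\|_{\mathcal Y}$.

Let $Tk(T\cdot)$ be the convolution kernel of $P_{0.72,0.75}$. Since $P_{0.72,0.75}R_1=0$,

$$-2V(y)f_c(y)=R_1(y)-\int Tk(Tv)\Big(\frac{f_c(y)}{f_c(y-v)}-1\Big)R_1(y-v)\,dv.$$

The bracket is $O(|v|\langle Tv\rangle^C\log T)$, and its derivative in $y$ is $O(\langle Tv\rangle^C\log T)$. This integral therefore also has $\mathcal Y$-norm $O(T^{-1}\log T)\|R\|_{\mathcal Y}$.

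It follows that the operator $R\mapsto D(f,w_R)+P_{0.75,0.8}R$ differs from the identity on $\mathcal Y$ by $o(1)$. We invert it by a Neumann series. Since $\|Q\|_{\mathcal Y}\le C/\mu\le T^C$, it remains to take $w=w_R$ and $Q_0=P_{0.75,0.8}R$, where $R$ is the preimage of $Q$. □

*Proof of Theorem 4.1.* Let $\Delta=\mathcal D(\tilde m_1,\tilde m_2)-\mathcal D(m_1,m_2)$, and put

$$\Delta_1=P_{0.9,0.95}\Delta,\qquad Q=n_1*(\Delta-\Delta_1).$$

By (4.2), $D(f,g_0)=n_1*\{\mathcal D(m_1,m_2)+\Delta_1\}+Q$.

We first bound $\Delta_1$. In the definition of $\mathcal D$, split $G$ into $P_{0.02,0.03}G$ and a remainder. The first part does not contribute to $\Delta_1$. Indeed, at frequencies $|t|\le0.95T$ it only involves the Fourier transforms of the two measures on $[-0.98T,0.98T]$, where the cutoffs equal one.

The remainder is an odd Schwartz function whose seminorms are all $O(T^{-\infty})$. It localizes the integral near $u=cy$ and $e=\delta y$, where each of the two factors is $O(T^C\langle y\rangle^{-1-\alpha})$. Hence $\Delta_1$ and each of its derivatives are $O(T^{-\infty})\langle y\rangle^{-2-2\alpha}$.

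Next, Lemma 4.1 gives $|\Delta^{(K)}|\le T^C\langle y\rangle^{-2-2\alpha}$. The function $Q$ is obtained from $\Delta^{(K)}$ by applying, up to a constant factor, the multiplier $t^{-K}e^{-t^2/2}(1-\chi_{0.9,0.95}(t/T))$. Therefore

$$|Q|+|Q'|\le T^Ce^{-0.405T^2}\langle y\rangle^{-2-2\alpha}.$$

Apply Lemma 4.4 to write $Q=D(f,w)+Q_0$. As $Q_0$ has spectrum in $[-0.8T,0.8T]$, we can write $Q_0=n_1*\Delta_2$, using the multiplier $e^{t^2/2}\chi_{0.8,0.85}(t/T)$. This costs a factor of at most $T^Ce^{0.37T^2}$. So $\Delta_2$ and each of its derivatives are also $O(T^{-\infty})\langle y\rangle^{-2-2\alpha}$.

Both $\Delta_1$ and $\Delta_2$ are odd, so $\mathcal R(\nu):=(\Delta_1+\Delta_2)/H$ is $O(T^{-\infty})$ in $\mathcal S_0$. With $g:=g_0-w$, (4.4) yields

$$D(f,g)=n_1*\Big[H\cdot\big\{\pi\nu-\nu^\rho-\mu(1-\pi)\beta_T+\mathcal N(\nu)+\mathcal R(\nu)\big\}\Big].$$

Consequently, (4.1) holds at any fixed point of

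$$\nu\mapsto\nu_0-\mathcal J\{\mathcal N(\nu)+\mathcal R(\nu)\}.$$

This map is holomorphic on the ball $\mathcal U$, of radius $\mu^{3/2}$, and takes values within $C\mu^{7/4}$ of its center. By Cauchy's estimate, it is a contraction of the closed concentric ball of half the radius when $\mu$ is small. It preserves real functions, so it has a real fixed point.

At this fixed point, Lemma 4.3 and the bound $|w|\le T^Ce^{-0.405T^2}\langle y\rangle^{-1-\alpha}$ show that $g\asymp F_\delta$. Moreover $\hat g(0)=1$. Thus $g$ is a continuous even density with the stated tails, and it tends to $n_{1-\rho^2}$ in $L^1$ as $\mu\to0$.

It remains to check that $f$ is the density of $Y-\varepsilon_0$, that is, that (4.5) holds with $g$ in place of $g_0$. For $|t|\le T/\rho$, every factor is unchanged. For $|t|>T/\rho$, some $\rho^j|t|$ with $j\ge1$ lies in $[T,T/\rho]$, where $\hat g=0$, so both sides vanish. □

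*Proof of Theorem 2.2.* Take $g$ and $\delta$ from Theorem 4.1, with $\rho=1/|a|$. With $W_t=\Phi_+(B)Z_t$, we have

$$-aW_{t-s}=\sum_{j\ge0}a^{-j}\varepsilon_{t+js}.$$

Since $g$ is even, the pair $(\varepsilon_t,-aW_{t-s})$ has the same law as the pair $(\varepsilon_0,Y)$ of Theorem 4.1. The past of $Z_t$ is generated by $W_{t-s}$ together with innovations that do not appear in the above sum. Hence

$$\varepsilon_t+\delta aW_{t-s}=\Phi_+(B)\big(1-(1-\delta)aB^s\big)Z_t$$

has conditional median zero given the past. The corresponding parameter value, padded with zeros, has depth 1/2 at every order $p\ge q$. □

## 5. Final comments

Under (A) and (T), Theorems 2.1 and 2.2 determine exactly which pairs of a noncausal polynomial and a moment index admit a linear conditional median. Reversing time in Theorem 4.1 gives a causal AR(1) process with coefficient $\rho$ whose conditional medians are linear in both directions. Its moment index $\log2/\log(1/\rho)$ tends to infinity as $\rho\to1$. So no assumption of finitely many moments can make linear medians characterize normality, and for each such polynomial the exclusions in Theorem 3.1 cannot be dropped.

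Three questions are not settled here. First, we do not treat innovations with $\mathrm E\exp(|\varepsilon_0|^r)<\infty$ for some $r>1$. Gaussian laws belong to this class and yield linear medians; we do not know whether any other law in it does. Second, we construct critical densities but do not describe all of them. Third, the order $p$ from which the depth falls below 1/2 is obtained by a compactness argument and is not explicit.
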